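# Comparison of hidden-Markov mode observations for state feedback control of Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one way of observing the mode of a discrete-time Markov jump linear system is at least as good as another for every plant. Controllers are causal, may be nonlinear and randomized, and measure the state without noise. For two hidden-Markov observation processes, the worst-case ratio of the optimal quadratic costs equals $\sup_n\kappa_n$. Here $\kappa_n$ is the value of a linear matrix inequality (LMI) problem that involves only the laws of the two processes over $n$ steps. Suppose that the first process satisfies a recurrence condition, which holds whenever its transition matrix is positive. Then the worst-case ratio of the optimal mean square growth rates equals $\lim_n\kappa_n^{1/n}$, and the first process can stabilize every plant that the second can if and only if $\kappa_n$ is bounded. The certificates may have negative entries, so a process can replace another that cannot be obtained from it by discarding observations. In particular, two stationary primitive processes with different mean rates are ordered by these rates once both are thinned by the same small factor. We also show that a memoryless mode detector is exactly as hard to replace by an observation process as independent failures with an explicit probability. For the symmetric binary detector with error probability $\delta$, this probability is $4\delta(1-\delta)$.

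## 1. Introduction

A Markov jump linear system switches among finitely many linear models according to a Markov chain, called the mode. Its stabilization and quadratic control are well understood when the controller knows the mode [1]. In applications, however, this knowledge comes from a sensor or a network and is incomplete.

Several models of incomplete knowledge have been studied, among them cluster observations [2], noisy detectors [3], and observations at random times [4]. Ogura, Cetinkaya, Hayakawa, and Preciado [5] let a second Markov chain decide when the mode is seen. They gave sufficient LMI conditions for periodic gains, and found in an example that longer bursts of failures degrade performance at a fixed observation rate. More recent work treats uncertain clusters [6] and adaptive stabilizability in continuous time [7]. Each of these results concerns a given plant under a given observation model. They do not say which observation model is the better one.

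In this paper, we answer this question for the processes of [5], uniformly over all plants. One process is clearly at least as good as another if it can imitate the other by discarding observations. Blackwell's theorem [8] suggests that this condition should also be necessary. It is not, because the controller of a linear plant can superpose trajectories with negative weights. We prove the following.

1. The worst-case cost ratio of any two hidden-Markov processes is given exactly by a sequence of LMIs that contain no plant data (Theorem 4.1).
2. Under a recurrence condition on the first process, the same LMIs give the worst-case ratio of growth rates and characterize the transfer of stabilizability (Theorem 4.2).
3. Every stationary primitive process with positive rate is at least as good as independent observations at some positive rate, even if it never observes twice in a row. After sufficient thinning, such processes with different mean rates are ordered by those rates (Corollary 4.4).
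4. Distinct stationary Gilbert–Elliott channels with positive transition matrices and equal rates are incomparable (Theorem 4.5). Thus the effect of bursts seen in [5] can be reversed by changing the plant.
5. Whether an observation process can replace a memoryless detector depends on the detector through one explicit number (Theorem 4.6).

Our question and our use of a separating hyperplane come from the comparison of experiments [8], which has been extended to sequential problems [9], games [10], and worst-case ratios of values [11]. Orders defined by quadratic inequalities occur for linear normal experiments [12] and for less noisy channels [13], and $4\delta(1-\delta)$ is a known threshold for the latter [14]. We also borrow the idea of reading past modes from the state [15], and the fact that an unobserved zero-mean actuator gain is useless in mean square (see [16]). To our knowledge, the characterizations below are new.

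Our negative conclusions hold against all controllers, including those of [5]. Our positive conclusions use exact state measurements, and the controllers they produce are in general not periodic gains.

Section 2 states the problems. Section 3 shows how to transfer controllers and how to build plants on which transfer fails. Section 4 contains the main theorems, and Section 5 gives examples.

### Notation

We write $[N]=\{1,\dots,N\}$ and $\Omega_n=\{0,1\}^n$. Elements $\alpha=(\alpha_0,\dots,\alpha_{n-1})$ of $\Omega_n$ are called *patterns*. Functions on $\Omega_n$ are identified with column vectors, and matrices act on vector-valued functions coordinatewise. The space $\mathcal F_k$ consists of the functions that depend only on coordinates $0,\dots,k$, and of the constants if $k<0$. The symbols $\mathbf 1$ and $e_i$ denote the all-ones vector and a unit vector. For a random vector, $\|X\|_2=E[\|X\|^2]^{1/2}$. Inequalities between symmetric matrices are in the semidefinite sense, and $\inf\emptyset=\infty$.

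## 2. Problem formulation

A *plant* is a system

$$
\Sigma:\quad x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),\qquad z(k)=C_{r(k)}x(k)+D_{r(k)}u(k),
$$

of any finite dimensions, with $x(0)=x_0$. The mode $r$ is a time-homogeneous Markov chain on $[N]$ whose initial law has full support.

### 2.1. State feedback with hidden-Markov observation

**Definition 2.1** (after [5]). An *observation process* is a sequence $a(k)=f(s(k))$, where $f\colon[M]\to\{0,1\}$ and $s$ is a Markov chain on $[M]$, independent of $r$, with transition matrix $Q$ and initial law $\omega$ of full support. The mode is observed at time $k$ if $a(k)=1$. The process is *stationary* if $\omega Q=\omega$, and its *rate* is then $\bar a=E[a(0)]$. It is *primitive* if some power of $Q$ has positive entries.

The full-support conventions express the requirement of [5] that stability hold from every initial mode and channel state. We denote a second process by $b$, and its data by $s'$, $Q'$, and $\omega'$.

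**Example 2.2.** The *Gilbert–Elliott channel* has $M=2$, $f(1)=1$, $f(2)=0$, $Q_{12}=p$, and $Q_{21}=q$. The process with *independent failures* of probability $p_f\in[0,1]$ is denoted by $\mathrm{iid}(p_f)$.

A *controller under $a$* computes $u(k)$ as a measurable function of

- the states $x(0),\dots,x(k)$;
- the indicators $a(0),\dots,a(k)$, and the modes $r(j)$ with $j\le k$ and $a(j)=1$;
- a random seed independent of $(r,s)$.

These functions are defined for all arguments, including patterns of probability zero.

The converse results on stabilization need one assumption. Let $\Delta_j$ be the diagonal matrix that indicates $f^{-1}(j)$. For $i\in[M]$ and $\sigma\in\Omega_{g-1}$, put

$$
\pi_{i,\sigma}=e_i^\top Q\Delta_{\sigma_0}Q\Delta_{\sigma_1}\cdots Q\Delta_{\sigma_{g-2}}Q .
$$

This row vector lists the probabilities that, starting from state $i$, the next $g-1$ indicators form $\sigma$ and the chain then enters each state.

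**Definition 2.3.** The process $a$ is *restartable* if there is $g_0\ge1$ such that, for every $i\in[M]$ and $j\in\{0,1\}$, some $\sigma\in\Omega_{g_0-1}$ makes $\pi_{i,\sigma}$ positive on $f^{-1}(j)$.

The condition says that the initial uncertainty about the hidden state can recur. It holds with $g_0=1$ if $Q$ has positive entries. It also holds for every primitive Gilbert–Elliott channel, since each $f^{-1}(j)$ is then a singleton.

### 2.2. Performance measures

The *growth rate* $\rho_a(\Sigma)$ is the infimum of the $\gamma>0$ for which some controller under $a$ and some constant $c$ satisfy

$$
E[\|x(k)\|^2+\|u(k)\|^2]\le c\gamma^k\|x_0\|^2\qquad\text{for all }k\text{ and }x_0. \tag{1}
$$

By full support, (1) also holds conditionally on each value of $(r(0),s(0))$, with a larger $c$. A controller is *stabilizing* if (1) holds with $\gamma<1$. Thus $\Sigma$ is stabilizable under $a$ if and only if $\rho_a(\Sigma)<1$. The *optimal cost* $J_a(\Sigma,x_0)$ is the infimum of $\sum_{k\ge0}E\|z(k)\|^2$ over stabilizing controllers.

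**Problem 2.4 (Worst-case ratios).** Find the infimum $K(a,b)$ of the constants $\kappa>0$ such that $J_a\le\kappa J_b$ for all plants and initial states. Find the infimum $\Lambda(a,b)$ of those such that $\rho_a\le\kappa\rho_b$ for all plants.

**Problem 2.5 (Transfer of stabilizability).** Characterize the pairs for which every plant stabilizable under $b$ is stabilizable under $a$.

## 3. Analysis of closed-loop systems

Fix a horizon $n\ge1$. Let $\mu$ and $\nu$ be the laws on $\Omega_n$ of the first $n$ values of $a$ and $b$. Let $\mathcal I_k$ be the space of functions $\beta\mapsto\beta_kG(\beta)$ with $G\in\mathcal F_{k-1}$, so that $\mathcal F_k=\mathcal F_{k-1}\oplus\mathcal I_k$.

**Definition 3.1.** A matrix $L\in\mathbb R^{\Omega_n\times\Omega_n}$ is a *signed garbling* if

$$
L\mathbf 1=\mathbf 1,\qquad L\mathcal I_k\subset\mathcal I_k\quad(0\le k<n).
$$

We define $\kappa_n=\kappa_n(a,b)$ as the infimum of the $\kappa$ for which some signed garbling satisfies

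$$
\begin{bmatrix}\kappa\operatorname{diag}\nu& L^\top(\operatorname{diag}\mu)^{1/2}\\ (\operatorname{diag}\mu)^{1/2}L& I\end{bmatrix}\ge0. \tag{2}
$$

All constraints are linear in $(\kappa,L)$. By a Schur complement, (2) says that $\|L\phi\|_{L^2(\mu)}^2\le\kappa\|\phi\|_{L^2(\nu)}^2$ for all $\phi$. Hence $\kappa_n\ge1$. The signed garblings with nonnegative entries are the causal random rules for discarding observations: row $\alpha$ is the law of the pattern retained from $\alpha$.

For a set $S$ of times, $\phi(\beta)=\prod_{k\in S}(1-\beta_k)$ belongs to $\mathbf 1+\sum_{k\in S}\mathcal I_k$. Therefore $L\phi=1$ on patterns that vanish on $S$, and (2) implies

$$
\Pr(a=0\text{ on }S)\le\kappa\Pr(b=0\text{ on }S). \tag{3}
$$

### 3.1. Transfer of controllers

Given $x_0$ and $r$, let $\Gamma_k$ be the affine map from $(u(0),\dots,u(k-1))$ to $(x(0),\dots,x(k))$. It determines all earlier maps, and $\Gamma_{k+1}$ is a function of $\Gamma_k$ and $r(k)$. An *informed controller* computes $u(k)$ from $x_0$, a seed, $a(0),\dots,a(k)$, $\Gamma_k$, and the entire mode history up to the latest observation time. The extra information turns out to have no value.

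**Lemma 3.2.** Let an informed controller produce $(x,u)$, and let $\epsilon>0$. Some controller under $a$ produces $(\tilde x,\tilde u)$ such that, for all $x_0$, all $k<n$, and all matrices $F_1,\dots,F_N$,

$$
\left\|F_{r(k)}\begin{bmatrix}\tilde x(k)\\ \tilde u(k)\end{bmatrix}\right\|_2\le\left\|F_{r(k)}\begin{bmatrix} x(k)\\ u(k)\end{bmatrix}\right\|_2+\epsilon\|x_0\|\max_i\|F_i\|.
$$

*Proof.* For $x_0=0$, use the zero input. Let $x_0\ne0$.

First suppose that $\Gamma_k$ is available. Fix the pattern, which is independent of $r$. Let $t_0<t_1<\cdots$ be the observation times, and put $t_{-1}=-1$ and $r^{(-1)}=r$. Obtain $r^{(i)}$ from $r^{(i-1)}$ by redrawing the entries strictly between $t_{i-1}$ and $t_i$. Draw them from their conditional law given the entries up to $t_{i-1}$, the entry at $t_i$, and $\Gamma_{t_i}$.

By the Markov property at $t_i$, conditioning also on the entries after $t_i$ would not change this law. Hence $r^{(i)}$ has the law of $r$. It agrees with $r$ from $t_i$ onward and has the same $\Gamma_{t_i}$, so it has the same $\Gamma_k$ for all $k$.

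The entries of $r^{(i)}$ up to $t_i$ can be generated from the available data. Supply them to the informed controller at the times $t_i\le k<t_{i+1}$. The inputs up to such a time $k$ are then those that it would produce on the path $r^{(i)}$. Thus the law of $(r(k),x(k),u(k))$ is unchanged.

It remains to recover $\Gamma_k$. Add $\epsilon'\|x_0\|d(k)$ to the inputs just constructed, where the $d(k)$ are independent standard Gaussian vectors. Given the modes, the pattern, and the other seeds, the applied inputs have a density. There are finitely many candidates for $\Gamma_k$, and two distinct affine maps agree only on a Lebesgue null set. By induction on $k$, the measured states therefore identify $\Gamma_k$ almost surely.

The resulting perturbation of the trajectory is $O(\epsilon'\|x_0\|)$ in $L^2$, uniformly over the finitely many mode paths. The construction is measurable in $x_0$, because coincidences among the candidates are linear conditions on $x_0$. Taking $\epsilon'$ small completes the proof. ∎

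**Proposition 3.3.** For any two observation processes, $K(a,b)\le\sup_n\kappa_n$ and $\Lambda(a,b)\le\liminf_n\kappa_n^{1/n}$.

*Proof. Step 1: superposition.* Let $(\kappa,L)$ satisfy (2), and take a controller under $b$. Keeping $x_0$, $r$, and its seed fixed, let $\hat x_k(\beta)$ and $v_k(\beta)$ be the state and input that it produces at time $k$ on the pattern $\beta$. When the pattern of $a$ is $\alpha$, apply

$$
u(k)=(Lv_k)(\alpha).
$$

We check that this is an informed controller. Write $\beta^j=(\beta_0,\dots,\beta_j,0,\dots,0)$ and $\beta^{-1}=0$. Then

$$
v_k(\beta)=v_k(0)+\sum_{j=0}^k\phi_j(\beta),\qquad\phi_j(\beta)=v_k(\beta^j)-v_k(\beta^{j-1}).
$$

The constant $v_k(0)$ is determined by $x_0$, the seed, and $\Gamma_k$. The function $\phi_j$ has coordinates in $\mathcal I_j$ and requires in addition only $r(0),\dots,r(j)$. The value $(L\phi_j)(\alpha)$ depends only on $\alpha_0,\dots,\alpha_j$ and vanishes unless $\alpha_j=1$. In that case the required modes are available.

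Linearity and $L\mathbf 1=\mathbf 1$ give $x(k)=(L\hat x_k)(\alpha)$. Applying (2) conditionally on $r$ and the seed, we obtain

$$
\left\|F_{r(k)}\begin{bmatrix}x(k)\\u(k)\end{bmatrix}\right\|_2^2\le\kappa\left\|F_{r(k)}\begin{bmatrix}x^b(k)\\u^b(k)\end{bmatrix}\right\|_2^2\qquad(k<n), \tag{4}
$$

where $(x^b,u^b)$ is the trajectory under $b$.

*Step 2: infinite horizon.* We use (4) and Lemma 3.2 with $F_i=I$, $[A_i\ B_i]$, and $[C_i\ D_i]$.

Let the controller under $b$ satisfy (1), and let $\kappa_n<\infty$. We obtain a controller under $a$ with $E\|x(n)\|^2\le2c\kappa_n\gamma^n\|x_0\|^2$. Its states and inputs before time $n$ are $O(\|x_0\|)$ in $L^2$. Restart it every $n$ steps with a fresh seed. If $c_0$ is the smallest initial probability of $(r(0),s(0))$, the Markov property gives

$$
\rho_a\le(2c\kappa_n/c_0)^{1/n}\gamma .
$$

This proves the bound on $\Lambda$.

Now let $\kappa=\sup_n\kappa_n<\infty$, and let the controller under $b$ be stabilizing, with cost $J$. We have just shown that a stabilizing controller under $a$ exists. Its cost is at most $c_1\|x_0\|^2$, for some $c_1$, from every initial mode and channel state. Use the transferred controller before time $n$ and this one afterward. The result is stabilizing, and its cost is at most $\kappa J+c_1\kappa c\gamma^n\|x_0\|^2$ plus an arbitrarily small error. Letting $n\to\infty$ gives $J_a\le\kappa J_b$. ∎

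### 3.2. Plants that separate two processes

For a matrix $Z\ge0$ indexed by $\Omega_n$, put

$$
\Theta=\inf_L\operatorname{tr}\bigl(ZL^\top(\operatorname{diag}\mu)L\bigr),\qquad\Theta'=\operatorname{tr}(Z\operatorname{diag}\nu),
$$

where $L$ ranges over signed garblings.

**Lemma 3.4.** If $\kappa<\kappa_n$, then $\Theta>\kappa\Theta'$ for some $Z\ge0$. If $\kappa_n$ is finite, it is attained.

*Proof.* Consider the symmetric matrices $X$ such that $X\ge L^\top(\operatorname{diag}\mu)L$ for some signed garbling. They form a nonempty convex set. This set is closed, since $(\operatorname{diag}\mu)^{1/2}L$ ranges over an affine subspace and stays bounded when $X$ does. This proves attainment. For $\kappa<\kappa_n$, separate $\kappa\operatorname{diag}\nu$ strictly from the set by a functional $\operatorname{tr}(Z\,\cdot)$. We have $Z\ge0$ because the set is closed under adding positive semidefinite matrices. ∎

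We now turn $Z$ into a plant. Let the modes be independent with a positive law $\lambda$ on $[N]$, where $N\ge2$. Choose $\theta_1,\dots,\theta_N\in\mathbb R^d$ with $\sum_i\lambda_i\theta_i=0$. The state has blocks $\xi_k\in\mathbb R^{\Omega_k}$ for $0\le k\le n$, so that $\xi_0$ is a scalar. The input has blocks $u_k(\beta)\in\mathbb R^d$ for $0\le k<n$ and $\beta\in\Omega_k$. With $+$ denoting the next value, the dynamics in mode $i$ are

$$
\xi_{k+1}^+(\beta,1)=\theta_i^\top u_k(\beta),\qquad\xi_{k+1}^+(\beta,0)=\xi_k(\beta)-\theta_i^\top u_k(\beta),\qquad z=Z^{1/2}\xi_n. \tag{5}
$$

The *terminating plant* has $\xi_0^+=0$.

The *cyclic plant* returns the output to $\xi_0$ in $g$ steps, where $N^g\ge2^n$. Let $\zeta_0\in\mathbb R^{N^g}$ denote $z$ padded with zeros. Add state blocks $\zeta_j\in\mathbb R^{N^{g-j}}$ for $0<j<g$, and identify $\zeta_g$ with $\xi_0$. In mode $i$, let $\zeta_{j+1}^+$ be $\lambda_i^{-1/2}$ times the $i$th of the $N$ equal parts of $\zeta_j$. The current mode is independent of the current state, so every controller gives

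$$
E[\xi_0(t+g)^2]=E\|z(t)\|^2. \tag{6}
$$

**Proposition 3.5.** The following hold, where the bounds for $b$ assume that all $\theta_i$ are nonzero.

1. For the terminating plant, started with $\xi_0=1$ and all other blocks zero, $J_a\ge\Theta$ and $J_b\le\Theta'$.
2. For the cyclic plant, $\rho_b\le(c_g'\Theta')^{1/(n+g)}$, where $c'_g=\max_{i,j}(Q'^g)_{ij}/\omega_j'$.
3. If $a$ is restartable, there is $c>0$, depending only on $a$, such that $\rho_a\ge(c\Theta)^{1/(n+g)}$ for the cyclic plant whenever $g\ge g_0$.
4. If $a$ is a Gilbert–Elliott channel, the same bound holds with $c_g=\min_{i,j}(Q^g)_{ij}/\omega_j$ in place of $c$.

*Proof. Upper bounds.* Under $b$, apply $u_k(\beta)=\xi_k(\beta)\theta_i/\|\theta_i\|^2$ when mode $i$ is observed, and zero when no mode is observed. Then $\xi_n(t+n)=\xi_0(t)e_\beta$ with $\beta=(b(t),\dots,b(t+n-1))$. This gives $J_b\le\Theta'$.

In the cyclic plant with $t\ge g$, the value $\xi_0(t)$ depends on $s'$ only before time $t-g$. Given this value, the law of $\beta$ is therefore at most $c'_g\nu$. By (6),

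$$
E[\xi_0(t+n+g)^2]\le c_g'\Theta'E[\xi_0(t)^2].
$$

Apart from an initial transient, the other blocks and the inputs are bounded by multiples of the last $n+g$ values of $|\xi_0|$. This proves statement 2.

*One pass under $a$.* For a nonnegative row vector $\pi$, let $\mu^\pi(\alpha)=\pi\Delta_{\alpha_0}Q\Delta_{\alpha_1}\cdots Q\Delta_{\alpha_{n-1}}\mathbf 1$. Let $\Theta(\pi)$ be $\Theta$ with $\mu^\pi$ in place of $\mu$, so that $\Theta=\Theta(\omega)$.

Fix any controller and a time $t$. Let $\mathcal G$ be generated by the seed, the modes and indicators before $t$, and possibly some values of $s$ before $t$. If $\pi$ is the conditional law of $s(t)$, we claim that

$$
E[\|z(t+n)\|^2\mid\mathcal G]\ge\xi_0(t)^2\,\Theta(\pi). \tag{7}
$$

Condition on $\mathcal G$ and assume $\xi_0(t)\neq0$. For $\alpha\in\Omega_k$, let $m_k^\alpha$ be the average of $\xi_k(t+k)/\xi_0(t)$ over the modes from time $t$ onward, when the next $k$ indicators form $\alpha$. By (5),

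$$
m_{k+1}^{(\alpha,j)}(\beta,0)+m_{k+1}^{(\alpha,j)}(\beta,1)=m_k^\alpha(\beta),\qquad m_{k+1}^{(\alpha,0)}(\beta,1)=0.
$$

The second identity holds because, without an observation, the input does not depend on the current mode, and $\sum_i\lambda_i\theta_i=0$.

Put $L(\alpha,\beta)=m_n^\alpha(\beta)$. The first identity gives $L\mathbf 1=\mathbf 1$ and $L\mathcal F_k\subset\mathcal F_k$. The second then gives $L\mathcal I_k\subset\mathcal I_k$. So $L$ is a signed garbling, and Jensen's inequality in the modes yields (7). Taking $t=0$ completes statement 1.

*Repeated passes.* The constraints on a signed garbling do not couple rows with different values of $\alpha_0$. Hence $\Theta(\pi)=\Theta_0(\pi)+\Theta_1(\pi)$. Each $\Theta_j$ is nonnegative, nondecreasing, and positively homogeneous, and depends only on the restriction of $\pi$ to $f^{-1}(j)$.

Restartability gives $c>0$ such that, for each $i$ and $j$, some $\pi_{i,\sigma}$ is at least $c\omega$ on $f^{-1}(j)$. Consequently,

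$$
\sum_{\sigma\in\Omega_{g_0-1}}\Theta(\pi_{i,\sigma})\ge c\Theta_0(\omega)+c\Theta_1(\omega)=c\Theta. \tag{8}
$$

Let $t\ge g\ge g_0$. Condition on the seed, the modes before $t$, and $s(0),\dots,s(t-g_0)$. These data determine $\xi_0(t)$. Apply (7) after conditioning further on the intervening $g_0-1$ indicators, and average over them. By (8) and (6),

$$
E[\xi_0(t+n+g)^2]\ge c\Theta\,E[\xi_0(t)^2].
$$

Starting from $\xi_0(0)=1$, we also have $E[\xi_0(n+g)^2]\ge\Theta$. Statement 3 follows.

For a Gilbert–Elliott channel, each $f^{-1}(j)$ is a singleton, so $\Theta(\pi)$ is linear in $\pi$. With $g$ in place of $g_0$, the sum in (8) equals $\Theta(e_i^\top Q^g)\ge c_g\Theta$. This proves statement 4. ∎

## 4. Comparison via linear matrix inequalities

Our first theorem solves the cost part of Problem 2.4 for all observation processes.

**Theorem 4.1.** For any two observation processes,

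$$
K(a,b)=\sup_n\kappa_n(a,b).
$$

The value is unchanged if only plants with two independent, equiprobable modes are considered. In particular, $J_a\le J_b$ for all plants and initial states if and only if some signed garbling satisfies (2) with $\kappa=1$ for every $n$.

*Proof.* Proposition 3.3 gives the upper bound. If $0<\kappa<\kappa_n$, take $Z$ from Lemma 3.4. The terminating plant with $N=2$, uniform $\lambda$, and $\theta_i=(-1)^i$ has $J_a\ge\Theta>\kappa\Theta'\ge\kappa J_b$. ∎

The next theorem treats growth rates and Problem 2.5.

**Theorem 4.2.** Let $a$ be restartable and let $b$ be arbitrary. Then

$$
\Lambda(a,b)=\lim_{n\to\infty}\kappa_n(a,b)^{1/n},
$$

where the limit exists in $[1,\infty]$. Moreover, the following statements are equivalent:

1. Every plant stabilizable under $b$ is stabilizable under $a$.
2. This holds for plants with two independent, equiprobable modes.
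3. $\sup_n\kappa_n(a,b)<\infty$.

The implication $3\Rightarrow1$ does not require restartability.

*Proof.* Let $c'=1/\min_j\omega_j'$, so that $c_g'\le c'$ for all $g$. For $0<\kappa<\kappa_n$, take $Z$ from Lemma 3.4. Use the cyclic plant with $N=2^n$, uniform $\lambda$, $\theta_i=(-1)^i$, and $g=g_0$. Proposition 3.5 gives $\rho_a>(c\kappa/c')^{1/(n+g_0)}\rho_b$. Therefore

$$
\Lambda(a,b)\ge(c\kappa_n/c')^{1/(n+g_0)}\qquad\text{for every }n.
$$

Together with Proposition 3.3, this proves the formula.

Proposition 3.3 also gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. If statement 3 fails, choose $n$ with $\kappa_n>c'/c$. By Lemma 3.4 and a rescaling of $Z$, we can arrange that $c'\Theta'<1<c\Theta$. The cyclic plant with $N=2$ and $g=\max(n,g_0)$ then has $\rho_b<1<\rho_a$, so statement 2 fails. ∎

Some assumption on $a$ is needed here. If $a$ can fail at time $0$ but never later, and $b$ never fails, then $\kappa_1=\infty$ by (3). Yet $\Lambda(a,b)=1$, because the controller can wait one step.

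### 4.1. Sparse observations

We next solve the LMIs for all horizons at once under a condition on conditional observation probabilities. Let $E_j$ and $E_j'$ denote conditional expectation given coordinates $0,\dots,j$ under $\mu$ and $\nu$, respectively. For $j<0$, they are the plain expectations.

**Theorem 4.3.** Suppose that there are an integer $m\ge1$ and constants $\delta>0$, $\delta'$, $\eta$, and $\eta'<1$ such that, for every $k\ge0$, almost surely,

$$
E_{k-m}\alpha_k\ge\delta,\qquad E_{k-1}\alpha_k\le\eta,\qquad E'_{k-m}\beta_k\le\delta',\qquad E'_{k-1}\beta_k\le\eta'.
$$

If

$$
\sqrt{\delta'/\delta}\,\Bigl(1+\sqrt{(m-1)\eta}\Bigr)+\sqrt{(m-1)\eta'}\le\sqrt{1-\eta'}, \tag{9}
$$

then $\kappa_n(a,b)=1$ for all $n$. Hence $J_a\le J_b$ and $\rho_a\le\rho_b$ for every plant.

*Proof.* Put $\delta_k=E_{k-m}\alpha_k$, $\ell_k=E_{k-1}\alpha_k$, and $\ell_k'=E'_{k-1}\beta_k$. On prefixes of probability zero, set $\delta_k=1$ and let the other conditional expectations be zero. Define $L\mathbf 1=\mathbf 1$ and, recursively in $k$,

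$$
L(\beta_kG)=\frac{\alpha_k}{\delta_k}\,L\bigl(E'_{k-m}[\beta_kG]\bigr),\qquad G\in\mathcal F_{k-1}.
$$

This is a signed garbling. We show by induction on the horizon that it preserves means and is a contraction from $L^2(\nu)$ to $L^2(\mu)$. Both claims are clear on constants.

Every $\phi\in\mathcal F_{n-1}$ has a pointwise expansion

$$
\phi=\bar\phi+\sum_{k<n}(\beta_k-\ell_k')G_k,\qquad G_k\in\mathcal F_{k-1},
$$

with $\bar\phi$ constant and with orthogonal terms. Let $d_k^2=E[\ell_k'G_k^2]$ and $D^2=\sum_kd_k^2$. Then $\|\phi-\bar\phi\|_2^2\ge(1-\eta')D^2$. Set

$$
\psi_k=E'_{k-m}[\ell_k'G_k],\qquad X_k=\Bigl(\frac{\alpha_k}{\delta_k}-1\Bigr)L\psi_k,\qquad Y_k=\ell_k'G_k-\psi_k.
$$

The definition of $L$ gives

$$
L\phi-\bar\phi=\sum_kX_k-L\sum_kY_k. \tag{10}
$$

We use one standard estimate. If $U_k\in\mathcal F_{k-1}$ has conditional mean zero given the coordinates up to $k-m$, then

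$$
\Bigl\|\sum_kU_k\Bigr\|_2^2\le(m-1)\sum_k\|U_k\|_2^2. \tag{11}
$$

Indeed, terms with indices congruent modulo $m-1$ are orthogonal, and all terms vanish if $m=1$.

The $Y_k$ satisfy this hypothesis, and $\|Y_k\|_2^2\le\eta'd_k^2$. Their sum lies in $\mathcal F_{n-2}$ and has mean zero. By induction, $L\sum_kY_k$ has mean zero and norm at most $\sqrt{(m-1)\eta'}\,D$.

Conditional Cauchy–Schwarz and induction give $\|L\psi_k\|_2^2\le\delta'd_k^2$. Since $L\psi_k\in\mathcal F_{k-m}$, we have $E_{k-m}X_k=0$. Moreover,

$$
E_{k-m}(\alpha_k/\delta_k-1)^2\le1/\delta,\qquad E_{k-m}(\ell_k/\delta_k-1)^2\le\eta/\delta.
$$

Thus, with $U_k=E_{k-1}X_k=(\ell_k/\delta_k-1)L\psi_k$,

$$
\|X_k\|_2^2\le(\delta'/\delta)d_k^2,\qquad\|U_k\|_2^2\le\eta(\delta'/\delta)d_k^2.
$$

The differences $X_k-U_k$ are orthogonal and have norms at most $\|X_k\|_2$. Applying (11) to the $U_k$ gives

$$
\Bigl\|\sum_kX_k\Bigr\|_2\le\sqrt{\delta'/\delta}\,\Bigl(1+\sqrt{(m-1)\eta}\Bigr)D.
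$$

By (9), the right side of (10) has norm at most $\|\phi-\bar\phi\|_2$. It also has mean zero, which completes the induction. The last assertion follows from Proposition 3.3. ∎

Let $a^\epsilon$ be the observation process that retains each observation of $a$ independently with probability $\epsilon$.

**Corollary 4.4.** Let $a$ be stationary and primitive, with $\bar a>0$.

1. There is $p_f<1$ such that $J_a\le J_{\mathrm{iid}(p_f)}$ and $\rho_a\le\rho_{\mathrm{iid}(p_f)}$ for every plant.
2. If $b$ is stationary and primitive with $\bar b<\bar a$, there is $\epsilon_0>0$ such that $J_{a^\epsilon}\le J_{b^\epsilon}$ and $\rho_{a^\epsilon}\le\rho_{b^\epsilon}$ for every $0<\epsilon\le\epsilon_0$ and every plant.

*Proof.* By primitivity, the probability of an observation given the hidden state $m$ steps earlier converges to the rate, uniformly in that state.

For statement 1, take $m$ large, $\delta=\bar a/2$, $\eta=1$, and $\delta'=\eta'=1-p_f$ small.

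For statement 2, fix $\bar b<\delta_0'<\delta_0<\bar a$ and then a large $m$. Theorem 4.3 applies to the thinned processes with $\delta=\epsilon\delta_0$, $\delta'=\epsilon\delta_0'$, and $\eta=\eta'=\epsilon$. As $\epsilon\to0$, inequality (9) tends to the strict inequality $\sqrt{\delta_0'/\delta_0}<1$. ∎

### 4.2. Gilbert–Elliott channels

**Theorem 4.5.** Let $a$ be a stationary Gilbert–Elliott channel with $p,q\in(0,1)$.

1. Let $b$ be stationary and primitive. Every plant stabilizable under $b$ is stabilizable under $a$ if and only if $K(a,b)=1$.
2. Let $b$ be another stationary Gilbert–Elliott channel, with parameters in $(0,1)$ and $\bar b=\bar a$. If its parameters differ from $(p,q)$, some two-mode plant is stabilizable under $b$ but not under $a$.
3. If $p+q\le1$, then $\Lambda(a,\mathrm{iid}(p_f))=\max\{1,(1-q)/p_f\}$. The numbers $\kappa_n(a,\mathrm{iid}(p_f))$ are bounded if and only if $1-q\le p_f$, and then they all equal $1$.

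*Proof.* 1. Sufficiency follows from Theorems 4.1 and 4.2. If $\kappa_n>1$, choose $1<\kappa<\kappa_n$ and take $Z$ from Lemma 3.4. Both $c_g$ and $c'_g$ tend to $1$, so $c_g\Theta>c_g'\Theta'$ for some $g\ge n$. After rescaling $Z$, Proposition 3.5 gives a two-mode plant with $\rho_b<1<\rho_a$.

2. By the preceding argument, it suffices to show $\kappa_2>1$. Suppose that a signed garbling $L$ is a contraction. The first-order term in $\|L(\mathbf 1+\epsilon\phi)\|_2^2\le\|\mathbf 1+\epsilon\phi\|_2^2$ shows that $L$ preserves means. Thus $L\beta_k$ vanishes when $\alpha_k=0$, has mean $\bar a$, and has second moment at most $\bar a$. Expanding the square gives $\|L\beta_k-\alpha_k\|_2=0$.

Applying the contraction to $\beta_0+\beta_1$ and $\beta_0-\beta_1$ now yields $E[a(0)a(1)]=E[b(0)b(1)]$. Together with $\bar a=\bar b$, this forces equal parameters.

3. By (3), $\kappa_n\ge\frac{p}{p+q}(1-q)^{n-1}/p_f^n$.

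For the upper bound, put $\eta=\min(q,1-p_f)$. Every conditional observation probability of $a$ is at least $q$. Retain each observation with probability $\eta$ divided by this conditional probability. This standard construction (compare [17]) produces $\mathrm{iid}(1-\eta)$. By Jensen's inequality, its matrix is a contraction for that law.

On $\Omega_n$, that law is at most $\max\{1,(1-q)/p_f\}^n$ times the law of $\mathrm{iid}(p_f)$. Hence $\kappa_n\le\max\{1,(1-q)/p_f\}^n$, and Theorem 4.2 finishes the proof. ∎

### 4.3. Noisy detectors

A *detector* [3] is a row-stochastic matrix $H\in\mathbb R^{N\times d}$ with $N\ge2$. At each time, the controller receives a symbol drawn from row $r(k)$, and these draws are conditionally independent given $r$. For $N$-mode plants, define $J_H$ and $\rho_H$ as before.

Let $Y$ be the set of columns of $H$ with no zero entry. For a positive probability vector $\lambda$, put

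$$
h_y=\Bigl(\sum_i\frac{\lambda_i}{H_{iy}}\Bigr)^{-1}\quad(y\in Y),\qquad p_\lambda=\sum_{y\in Y}h_y,\qquad p^*(H)=\inf_\lambda p_\lambda .
$$

The inequality between harmonic and arithmetic means gives $p_\lambda\le1$.

**Theorem 4.6.** Let $a$ be an observation process, and let $\kappa_n=\kappa_n(a,\mathrm{iid}(p^*(H)))$.

1. The least constant $\kappa$ such that $J_a\le\kappa J_H$ for all $N$-mode plants and initial states is $\sup_n\kappa_n$.
2. If $a$ is restartable, every $N$-mode plant stabilizable with $H$ is stabilizable under $a$ if and only if $\sup_n\kappa_n<\infty$.

In particular, a stationary Gilbert–Elliott channel with $p,q>0$ and $p+q\le1$ can replace $H$ for all $N$-mode plants, either in cost or in stabilizability, if and only if

$$
1-q\le p^*(H).
$$

*Proof.* Write $p^*=p^*(H)$.

*Sufficiency.* By Proposition 3.3, it is enough to show that $\mathrm{iid}(p^*)$ is at least as good as $H$ in cost and growth rate.

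If $Y\ne\emptyset$, the minimax theorem gives

$$
\min_w\max_i\sum_{y\in Y}\frac{w_y^2}{H_{iy}}=\sup_\lambda\min_w\sum_{y\in Y}\frac{w_y^2}{h_y}=\frac1{p^*},
$$

where $w$ ranges over probability vectors supported on $Y$. Fix a minimizer $w$. Assign to the detector symbols the weights $w$ after a failure, and the weights $(H_i-p^*w)/(1-p^*)$ after observing mode $i$. Here $H_i$ is row $i$ of $H$. Both weight vectors sum to one.

Let $0<p^*<1$, fix mode $i$, and let $\phi$ have mean $\bar\phi$ and variance $V$ under $H_i$. Its weighted sum is $\bar\phi+e$ after a failure and $\bar\phi-p^*e/(1-p^*)$ after an observation, where $e=(w-H_i)\phi$. By Cauchy–Schwarz,

$$
e^2\le\Bigl(\sum_{y\in Y}\frac{w_y^2}{H_{iy}}-1\Bigr)V\le\frac{1-p^*}{p^*}V.
$$

The second moment of the weighted sum is therefore $\bar\phi^2+p^*e^2/(1-p^*)\le\bar\phi^2+V$. So weighting is an $L^2$ contraction in each mode. If $p^*=0$, only the weights $H_i$ occur. If $p^*=1$, then $w=H_i$ for all $i$. In both cases, the same conclusion follows from Jensen's inequality.

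Given a controller that uses $H$, its input on any fixed sequence of symbols is determined by $x_0$, its seed, and $\Gamma_k$. Superpose these inputs with the products of the one-step weights. This defines an informed controller under $\mathrm{iid}(p^*)$, whose state is the same superposition of states. Given $r$, the superposition map is a tensor product of contractions. Thus (4) holds with $\kappa=1$ for every $n$, and Step 2 of the proof of Proposition 3.3 applies.

*Necessity.* Fix a positive $\lambda$. For $y\in Y$, put $\theta_i(y)=1-h_y/H_{iy}$. For $y\notin Y$, choose $i_y$ with $H_{i_yy}=0$, and put $\theta_{i_y}(y)=1-1/\lambda_{i_y}$ and $\theta_i(y)=1$ for $i\ne i_y$. Then $\sum_i\lambda_i\theta_i=0$, so these vectors define plants as in (5).

On receiving the symbol $y$, apply $u_k(\beta)=\xi_k(\beta)e_y$. The random variable $\vartheta=\theta_r(y)$ satisfies

$$
E[1-\vartheta]=\sum_{y\in Y}h_y=p_\lambda,\qquad E[(1-\vartheta)^2]=\sum_{y\in Y}h_y^2\sum_i\frac{\lambda_i}{H_{iy}}=p_\lambda.
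$$

Hence $(1-\vartheta,\vartheta)$ has second-moment matrix $\operatorname{diag}(p_\lambda,1-p_\lambda)$.

The block $\xi_n(t+n)$ is $\xi_0(t)$ times a tensor product of $n$ independent copies of this vector, which are also independent of $\xi_0(t)$. Let $\Theta'_\lambda$ be the value of $\Theta'$ for $b=\mathrm{iid}(p_\lambda)$. As in Proposition 3.5, we obtain $J_H\le\Theta_\lambda'$ for the terminating plant and $\rho_H\le(\Theta'_\lambda)^{1/(n+g)}$ for the cyclic plant. The lower bounds for $a$ in that proposition do not depend on $\lambda$ or on the $\theta_i$.

Now apply Lemma 3.4 with $b=\mathrm{iid}(p^*)$. A suitable $\lambda$ makes $\Theta'_\lambda$ arbitrarily close to $\Theta'$. If $\kappa<\kappa_n$, we therefore obtain $J_a>\kappa J_H$. If $a$ is restartable and $\kappa_n>1/c$, we rescale $Z$ so that $\Theta'_\lambda<1<c\Theta$, and obtain $\rho_H<1<\rho_a$ for $g=\max(n,g_0)$.

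The final assertion follows from statement 3 of Theorem 4.5. ∎

## 5. Numerical examples

**Example 5.1 (Negative weights are needed).** Let $a$ be the stationary Gilbert–Elliott channel with $p=1$ and $q=1/2$. It never observes twice in a row. Let $b=\mathrm{iid}(5/6)$ and $n=2$. With the patterns ordered as $00,01,10,11$, we have $\mu=(1,1,1,0)/3$ and $\nu=(25,5,5,1)/36$. The matrix

$$
L=\frac1{12}\begin{bmatrix}12&0&0&0\\7&5&-1&1\\6&0&6&0\\1&5&5&1\end{bmatrix}
$$

is a signed garbling, since $L\beta_0=\alpha_0/2$, $L\beta_1=\alpha_1/2$, and $L(\beta_0\beta_1)=\alpha_1/12$. The positive semidefinite matrix

$$
(\operatorname{diag}\nu)^{-1/2}L^\top(\operatorname{diag}\mu)L(\operatorname{diag}\nu)^{-1/2}
$$

has the eigenvalue $1$ and trace $47/25<2$. Hence $\kappa_2=1$. No nonnegative garbling attains this value, because it would have to preserve the mean of $\beta_0\beta_1$ while mapping this function to zero almost surely.

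For all horizons, Theorem 4.3 applies with $m=2$, $\delta=1/4$, $\eta=1/2$, and $\delta'=\eta'=1/21$. Indeed, (9) reduces to $3+\sqrt2\le\sqrt{20}$. Thus $a$ is at least as good as $\mathrm{iid}(20/21)$ for every plant, although the latter produces arbitrarily long runs of observations.

**Example 5.2 (Periodic observation).** Suppose that $a$ attempts an observation once every $\ell\ge2$ steps, as in [5]. With positive probability, it vanishes on a fixed infinite set of times. By (3) and Theorem 4.1, $K(a,\mathrm{iid}(p_f))=\infty$ for every $p_f<1$. Primitivity therefore cannot be omitted from statement 1 of Corollary 4.4.

**Example 5.3 (Detectors).** Consider the symmetric binary detector with error probability $\delta\in(0,1)$. The function $p_\lambda$ is convex and symmetric in $\lambda$, so $p^*=4\delta(1-\delta)$.

For $\delta=0.1$, independent failures can replace this detector for all two-mode plants exactly when $p_f\le0.36$. Imitating its output would require $p_f\le0.2$. At $p_f=0.36$, the weights used after observing mode 1 are $(9/8,-1/8)$. A stationary Gilbert–Elliott channel with $p>0$ and $p+q\le1$ can replace the detector exactly when $q\ge0.64$, that is, when its mean outage length is at most $25/16$.

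For cluster observations with at least two clusters, $Y$ is empty and $p^*=0$. No such channel can replace them for all plants.

## 6. Conclusion

We have characterized, by LMIs free of plant data, when one hidden-Markov observation process gives costs no larger than another for every Markov jump linear system. When the first process is restartable, the same LMIs determine the worst-case ratio of growth rates and the transfer of stabilizability. The resulting order is strictly weaker than the order obtained by discarding observations, and it yields explicit criteria for sparse observations, Gilbert–Elliott channels, and memoryless detectors.

In general, our criterion involves all horizons, and we do not claim a finite test. The converse for stabilization without restartability remains open, as does the corresponding comparison for $H_\infty$ control.
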